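# Evacuation without Foresight — Online Earliest Arrival Flows with Transit Times

Claude

*Autonomous unpublished manuscript*

## Abstract

An earliest arrival flow brings as many evacuees as possible to safety by every point in time. Such flows exist in networks with several sources and one sink, but planning one requires knowing in advance where and when the evacuees appear. We determine the extra resources needed to do without this knowledge.

We consider single-sink networks with fixed positive integer capacities and transit times, unlimited waiting at nodes, and indivisible evacuees who are revealed at integer release times. Suppose that a central online algorithm may move evacuees faster by a factor $1+\varepsilon$, for small $\varepsilon>0$. We show that, with capacities enlarged by a factor $O(\varepsilon^{-1}\log\varepsilon^{-1})$, it can have at least as many evacuees at the sink at every moment as any offline schedule in the original network. The factor does not depend on the network, and it is optimal up to a constant. Without extra speed no fixed capacity factor suffices, even for networks with two nodes. The algorithm is deterministic, and its running time is polynomial when the evacuees are listed individually.

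## 1. Introduction

An evacuation planner faces two unknowns. One is the moment at which the disaster strikes. The other is when and where people will be ready to leave. Earliest arrival flows dispose of the first unknown, since one plan is optimal for all deadlines. They offer no protection against the second. An evacuee who has been sent down a long road cannot be called back when a crowd turns up at its far end. This paper asks what it costs to keep the earliest arrival guarantee when both are unknown.

**Flows over time with release times.** We use the discrete model of Ford and Fulkerson [10]. A network $N=(V,A)$ has positive integer capacities $u_e$ and transit times $\tau_e$, and may contain parallel arcs. Its sink $t$ has no outgoing arcs and can be reached from every node. Evacuee $j\in\{1,\dots,M\}$ appears at a source $s_j\ne t$ at an integer release time $r_j$, where $0\le r_1\le\dots\le r_M$. Any number of evacuees may wait at a node.

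For $\lambda,\kappa\ge1$, a *$(\lambda,\kappa)$-schedule* sends every evacuee from its source to $t$, starting no earlier than its release time. Arcs may be entered at arbitrary real times. Traversing arc $e$ takes time $\tau_e/\lambda$, and at most $\kappa u_e$ evacuees may enter $e$ during any interval $[\xi,\xi+1)$. We write $a(\theta)$ for the number of evacuees that have reached $t$ by time $\theta$.

Rounding all times down keeps a $(1,1)$-schedule feasible, so these schedules amount to the usual integral flows over time. The *earliest arrival pattern* $p(\theta)$ is the maximum of $a(\theta)$ over all $(1,1)$-schedules. An *online algorithm* knows $N$ and controls all evacuees, but it learns of evacuee $j$ only at time $r_j$. It has the *earliest arrival property* if, on every input,
$$a(\theta)\ \ge\ p(\theta)\qquad\text{for all }\theta\ge0 .$$

**Earliest arrival flows.** Gale [11] proved that earliest arrival flows exist for one source and one sink, and Minieka [17] and Wilkinson [22] showed how to compute them. For several sources, Hajek and Ogier [13] solved the case of zero transit times, and Fleischer and Skutella [9] gave an approximation scheme for general transit times.

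Our starting point is the exact algorithm of Baumann and Skutella [5]. They use submodularity to construct the pattern first, and then find a flow that realizes it. We follow the same two steps. Later work reduced the memory requirement [19] and studied several sinks [18]; see [21] for a survey. Jarvis and Ratliff [14] observed that an earliest arrival flow also minimizes the last and the average arrival time. All these results take the supplies as given in advance.

**Online routing.** Granting an online algorithm extra resources is a standard method in scheduling [15]. Several results of this kind concern networks.

- Without transit times, a logarithmic capacity factor suffices to route virtual circuits online [2], and to obtain optimal total flow time for file transfers [12].
- For one destination, local balancing keeps the backlog bounded under admissible adversarial traffic [3].
- A crossbar switch with speed-up two can emulate an output-queued switch exactly [8].
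- In wireless gathering, where the sink receives at most one packet per round, speed five suffices to match the optimal makespan and maximum flow time [6].
- Chen, Im, and Petety [7] show that, under a supermodularity condition, repeated reoptimization with slightly higher speed is constant-competitive for total flow time. Their result covers flow constraints without transit times.

We are not aware of an earlier online algorithm that matches the offline number of arrivals at all times in general networks with transit times.

**Our contribution.** Let $\kappa^*(\varepsilon)$ be the infimum of all $\kappa$ such that every network admits a deterministic online algorithm that produces $(1+\varepsilon,\kappa)$-schedules with the earliest arrival property. We prove that
$$\kappa^*(0)=\infty\qquad\text{and}\qquad \kappa^*(\varepsilon)=\Theta\Big(\frac1\varepsilon\log\frac1\varepsilon\Big)\quad\text{as }\varepsilon\downarrow0 .$$

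The upper bound (Theorem 3.2) is independent of the network, the number of evacuees, and the time horizon. In particular, one online schedule is at least as good as the offline optimum for all three objectives of [14]. As in the offline setting, the guarantee counts arrivals and does not promise an arrival time to any particular evacuee. The matching lower bound (Theorem 4.2) holds even for randomized algorithms and a single deadline that is known in advance.

Collecting requests into batches is an old device [20]. The obstacle here is that arbitrarily many time scales can be active at once, and separate capacity for each scale gives no uniform bound. We let distant scales share capacity by an exchange argument. If evacuees with much time left obstruct a batch, then they arrive early enough to be counted in its place. The obstructed evacuees stay at their sources and inherit the later deadlines.

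We also show that extra speed is unnecessary if only the total evacuation time matters. For $\kappa>1$ and integral capacities $\kappa u_e$, replanning an earliest arrival flow after every release is $\kappa/(\kappa-1)$-competitive (Theorem 5.1).

**Outline.** Section 2 describes how an earliest arrival flow changes when one evacuee is added. Section 3 presents the online algorithm, and Section 4 proves the lower bounds. Section 5 analyzes replanning.

## 2. Preliminaries

The time-expanded network has a node $(v,\xi)$ for every $v\in V$ and every integer *layer* $\xi\ge0$. An arc $e=(v,v')$ has copies of capacity $u_e$ from $(v,\xi)$ to $(v',\xi+\tau_e)$. For $v\ne t$, uncapacitated holdover arcs lead from $(v,\xi)$ to $(v,\xi+1)$. Our algorithms never build this network explicitly.

A *configuration* is a finite set $X$ of evacuees, each positioned at a node of the time-expanded network. Let $\rho_\theta(X)$ be the largest number of them that can be routed simultaneously to sink copies $(t,\xi)$ with $\xi\le\theta$. The function $\rho_\theta$ is submodular [16]. Thus, if adding evacuee $j$ to $X$ increases $\rho_\theta$, then so does adding $j$ to any subset of $X$.

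For a node set $Z$, let $u(Z)$ be the capacity of the arcs leaving $Z$, and let $X\setminus Z$ be the set of evacuees positioned outside $Z$. If $Z$ contains no $(t,\xi)$ with $\xi\le\theta$, then
$$\rho_\theta(X)\ \le\ |X\setminus Z|+u(Z). \tag{1}$$

A *plan* routes all of $X$ to sink copies within the capacities. Its *slots* are the layers in which the routes end, counted with multiplicity. The plan is *earliest* if, for every $\theta$, exactly $\rho_\theta(X)$ slots are at most $\theta$. The next lemma is an incremental form of the classical augmenting path argument for lexicographic flows [16, 17].

**Lemma 2.1.** *Let $f$ be an earliest plan for $X$. Let $Z_\theta$ be the set of nodes from which no $(t,\xi)$ with $\xi\le\theta$ can be reached in the residual network of $f$.*

*(a) The set $Z_\theta$ contains every $(t,\xi)$ with $\xi>\theta$ and satisfies (1) with equality.*

*(b) For a further evacuee $j$, let $\alpha$ be the least integer $\theta$ such that $j$ is positioned outside $Z_\theta$. Then $X\cup\{j\}$ has an earliest plan whose slots are those of $f$ together with one new slot $\alpha$. In particular, $j$ increases $\rho_\theta$ if and only if it is positioned outside $Z_\theta$.*

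*(c) If $\rho_\theta(X\cup S)>\rho_\theta(X)$, then for some $j\in S\setminus X$ the new slot in (b) is at most $\theta$.*

*Proof.* (a) Suppose that $\xi>\theta$ and that a residual path leads from $(t,\xi)$ to a sink copy in a layer at most $\theta$. Its first arc is a backward arc, so some route ends in $(t,\xi)$. Augmenting along the path increases the number of slots that are at most $\theta$. This is impossible since $f$ is earliest.

By the definition of $Z_\theta$, all arcs leaving it are saturated and no route enters it. Hence the routes that end by layer $\theta$ are exactly those that start outside $Z_\theta$ and the $u(Z_\theta)$ routes that leave it.

(b) The number $\alpha$ exists because $j$ can wait until $f$ has finished. Augment $f$ along a residual path from the position of $j$ to $(t,\alpha)$, and decompose the result into routes. For $\theta\ge\alpha$, the new plan has $\rho_\theta(X)+1$ slots that are at most $\theta$, which is best possible. For $\theta<\alpha$, evacuee $j$ lies in $Z_\theta$, so (a) and (1) give $\rho_\theta(X\cup\{j\})=\rho_\theta(X)$.

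(c) Otherwise all of $S\setminus X$ lies in $Z_\theta$. Then (a) and (1) give $\rho_\theta(X\cup S)\le\rho_\theta(X)$. $\square$

We call the operation in (b) *inserting* $j$. It may change who arrives in which slot, but it never removes or moves a slot.

Plans are also executed. To *advance* a configuration to layer $\xi$, move each evacuee to the first node of its route whose layer is at least $\xi$. If there is no such node, move it to the end of its route.

**Lemma 2.2.** *After advancing along an earliest plan to layer $\xi$, the remaining routes form an earliest plan with the same slots. Every node of $Z_\theta$ in a layer at least $\xi$ remains in $Z_\theta$.*

*Proof.* The executed parts of the routes use only arcs with tails in layers below $\xi$. Any routing of the new configuration uses only the other arcs, so it can be appended to the executed parts. Hence advancing does not increase $\rho_\theta$, which proves the first claim. The same argument applies if a further evacuee is positioned in a layer at least $\xi$. The second claim therefore follows from Lemma 2.1(b). $\square$

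**Lemma 2.3.** *An insertion can be carried out in time polynomial in $|X|$ and the encoding length of $N$ and of the layers involved.*

*Proof.* Store each route as a simple path in $N$ with entry times. Cycles can be replaced by waiting without changing any slot. The plan then consists of $O(|X||V|)$ arc traversals and waiting periods.

The residually reachable copies of a node $v\ne t$ are all copies from some layer on. We maintain this layer as the label of $v$. Dijkstra's algorithm propagates labels along forward arcs, skipping at most $|X|$ saturated copies of each arc. A backward step follows a used arc copy or returns to the start of a waiting period. It lowers a label to one of the $O(|X||V|)$ stored node-layer pairs, and this happens at most once per pair. By Lemma 2.1(a), there is no need to continue from a sink copy.

Thus $O(|X||V|+1)$ runs of Dijkstra's algorithm find $\alpha$. They also yield a residual walk made of polynomially many arc copies and runs of holdover arcs, which we shortcut to a path. After augmenting, we recover routes by matching arrivals and departures at each node in chronological order. $\square$

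## 3. Keeping up with the earliest arrival pattern

### 3.1. The pattern as a sequence of due dates

Although the pattern $p$ depends on the whole input, it can be built online. Start with the empty plan and insert the evacuees $j=1,2,\dots$ at the positions $(s_j,r_j)$. This reference plan is never advanced or executed. We call the slot created by $j$ its *due date* $d_j$. It is known at time $r_j$ and satisfies $d_j>r_j$. By Lemma 2.1,
$$p(\theta)=|\{j : d_j\le\theta\}|. \tag{2}$$

**Example.** *Let a source be joined to $t$ by a fast arc with $u=\tau=1$ and a slow arc with $u=3$ and $\tau=4$. Three evacuees appear at time $0$ and three more at time $1$. Their due dates are $1,2,3,4,4,4$. To attain these arrival times, two members of the first group must take the slow arc at time $0$. Had the second group not appeared, this would have been a mistake. The example also shows that the evacuees cannot always meet their due dates individually, even offline.*

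Due dates do have the following local property.

**Lemma 3.1.** *Let $r\le d$ be integers, and let $S$ be a set of evacuees with $r_j\ge r$ and $d_j\le d$ for all $j\in S$. If the members of $S$ are positioned at their sources in layer $\xi$, then all of them can be routed to the sink by layer $\xi+d-r$.*

*Proof.* At the original positions, every $j\in S$ increases $\rho_d$ when added to $\{1,\dots,j-1\}$. By submodularity, it also does so when added to $S\cap\{1,\dots,j-1\}$. Hence $\rho_d(S)=|S|$. The corresponding routes use only layers between $r$ and $d$. Shift them by $\xi-r$, and let each evacuee wait at its source until its route begins. $\square$

### 3.2. Turning the due dates into an online schedule

Fix $0<\varepsilon\le1$ and set
$$\lambda:=1+\varepsilon,\qquad Q:=\lceil4/\varepsilon\rceil+3,\qquad G:=\lceil\log_2(2Q)\rceil .$$

**Theorem 3.2.** *For every single-sink network as in Section 1, Algorithm 1 below is a deterministic online algorithm with the earliest arrival property. It produces $(1+\varepsilon,\ 4QG+Q)$-schedules. For rational $\varepsilon$, its total running time is polynomial in $M$ and the encoding length of $N$, $\varepsilon$, and the release times.*

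The algorithm works with tickets, batches, and lanes.

*Tickets.* A ticket of value $\delta$ stands for the obligation to produce one arrival by time $\delta$. By (2), it does not matter which evacuee fulfills it. Between dispatches, each ticket is either held by an evacuee waiting at its source or lies on a slot.

*Batches.* Suppose that a waiting evacuee receives a ticket $\delta$ at an integer time $\theta$, where $\delta-\theta\ge Q$. To *enlist* the evacuee, choose the *level* $i\ge0$ with
$$Q\,2^i\ \le\ \delta-\theta\ <\ Q\,2^{i+1}.$$
Let $T$ be the least multiple of $2^i$ greater than $\theta$, and add the evacuee to *batch* $(i,T)$. This batch will be dispatched at time $T$.

*Lanes.* There are $2QG$ lanes, indexed by $\mathbb Z_G\times\mathbb Z_{2Q}$. Each lane has its own configuration, initially empty, and an earliest plan for it with respect to the original capacities. Lanes run at speed $\lambda$, so layer $\xi$ is executed at *real time* $\xi/\lambda$. Batch $(i,T)$ uses the lane
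$$\big(i \bmod G,\ \ (T/2^i)\bmod 2Q\big).$$

---

**Algorithm 1:** Online evacuation. At every integer time $\theta$:

1. Compute $d_j$ for every evacuee $j$ released at time $\theta$.
2. Call those with $d_j-\theta<Q$ *urgent*. Compute an earliest plan for this group alone and execute it outside the lanes, with layer $\xi$ at real time $\xi$.
3. Give every other evacuee $j$ released at time $\theta$ a new ticket of value $d_j$, and enlist it.
4. Dispatch the nonempty batches $(i,T)$ with $T=\theta$, one after another, by steps 5–7.

*Dispatching batch $(i,T)$, where $g:=2^i$:*

5. Advance the lane of the batch to layer $\xi_0:=\lceil\lambda T\rceil$. Mark all its slots whose real time exceeds $T+g$. Collect the tickets $\delta_1\le\dots\le\delta_h$ from the members of the batch.
6. For $\ell=1,\dots,h$:
   - (a) If a marked slot has real time at most $\delta_\ell-g$, unmark it and replace its ticket by $\delta_\ell$.
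   - (b) Otherwise, choose a member $j$ not yet inserted whose insertion at $(s_j,\xi_0)$ creates a slot of real time at most $\delta_\ell-g$. Insert $j$ and put $\delta_\ell$ on the new slot.
7. Erase all marks. Give the replaced tickets to the members that were not inserted, one each, and enlist these members at time $T$.

---

Each round of step 6 either replaces a ticket or inserts a member, so the numbers in step 7 agree. We must show that step 6(b) always finds a suitable member and that the remaining members can be enlisted. The proof is by induction over the execution, with two invariants.

**(I1)** If evacuee $j$ joins batch $(i,T)$ with ticket $\delta$, then
$$r_j\ge T-2^{i+1},\qquad d_j\le\delta,\qquad (Q-1)2^i\le\delta-T<2Q\,2^i .$$

**(I2)** Every slot of every lane carries exactly one ticket. If this ticket $\delta$ was placed there by a batch of level $i$, then the real time of the slot is at most $\delta-2^i$.

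The third condition of (I1) follows directly from the rule for enlisting. For evacuees enlisted in step 3, the first two conditions are immediate as well. In the next three lemmas we consider the dispatch of a batch $(i,T)$ and assume that the invariants have held so far.

**Lemma 3.3.** *Every slot marked in step 5 carries a ticket of value greater than $T+2Qg$.*

*Proof.* Let $\sigma>T+g$ be the real time of the slot and $\delta'$ its ticket. The ticket was placed by another batch $(i',T')$ of the same lane, with $T'\le T$. By (I1) and (I2),
$$\sigma\ \le\ \delta'-2^{i'}\ <\ T'+2Q\,2^{i'} .$$
If $i'=i$, then $T'\le T-2Qg$, and thus $\sigma<T$. If $i'<i$, then $i'\le i-G$, so $2Q\,2^{i'}\le g$ and $\sigma<T+g$. Both cases contradict $\sigma>T+g$. Hence $i'\ge i+G$, and
$$\delta'\ \ge\ \sigma+2^{i'}\ >\ T+2Qg. \qquad\square$$

The next lemma is the exchange argument. The lane could deliver the batch in time if the evacuees arriving after $T+g$ stepped aside. Whatever they take away from the batch is returned in the form of marked slots.

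**Lemma 3.4.** *Whenever step 6(b) is reached, a suitable member exists.*

*Proof.* Consider round $\ell$ and put
$$y:=\delta_\ell-T,\qquad \xi_1:=\lfloor\lambda(T+g)\rfloor,\qquad \xi_2:=\xi_1+y+2g .$$
We have $\xi_1\ge\xi_0$ because $\lambda g\ge1$. By (I1),
$$\varepsilon y\ \ge\ \varepsilon(Q-1)g\ \ge\ (4+2\varepsilon)g .$$
This is equivalent to $(y+2g)/\lambda\le y-2g$. Therefore
$$\xi_2/\lambda\ \le\ T+g+y-2g\ =\ \delta_\ell-g. \tag{3}$$

Let $m$ be the number of slots left unmarked in step 5. These were exactly the slots in layers at most $\xi_1$, including those in the past. Let $X$ be the current configuration of the lane. By (3) and the failure of the test in step 6(a), no marked slot lies in a layer at most $\xi_2$. Every unmarked slot is one of the $m$ slots just mentioned or carries one of the first $\ell-1$ tickets. The plan is earliest, so
$$\rho_{\xi_2}(X)\ \le\ m+\ell-1 .$$

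Let $S$ consist of the $\ell$ members who brought the tickets $\delta_1,\dots,\delta_\ell$. Position them at their sources in layer $\xi_0$. Those already inserted have exactly this position in $X$. We route $m+\ell$ members of $X\cup S$ as follows.

First, use the $m$ routes that ended by layer $\xi_1$ in the plan of step 5. They contain only arcs with tails in layers below $\xi_1$. Second, let the members of $S$ wait until layer $\xi_1$. By (I1), they satisfy $r_j\ge T-2g$ and $d_j\le\delta_\ell$. Lemma 3.1 routes them to the sink by layer $\xi_2$, using only arcs with tails in layers at least $\xi_1$. The two routings are compatible, so
$$\rho_{\xi_2}(X\cup S)\ \ge\ m+\ell .$$

By Lemma 2.1(c), inserting some $j\in S\setminus X$ creates a slot in a layer at most $\xi_2$. By (3), this member is suitable. $\square$

**Lemma 3.5.** *Every member enlisted in step 7 joins a batch of level greater than $i$. The dispatch preserves (I1) and (I2).*

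*Proof.* Step 6 preserves (I2) by construction, since insertions do not move existing slots. Suppose that member $j$ receives ticket $\delta'$ in step 7. By Lemma 3.3, $\delta'-T>Q\,2^{i+1}$. So $j$ can be enlisted, and it joins a batch $(i',T')$ with $i'\ge i+1$ and $T'\le T+2^{i'}$. Invariant (I1) for the old batch gives
$$d_j\ <\ T+2Qg\ <\ \delta'\qquad\text{and}\qquad r_j\ \ge\ T-2^{i+1}\ \ge\ T-2^{i'}\ \ge\ T'-2^{i'+1}. \qquad\square$$

*Proof of Theorem 3.2.* By Lemmas 3.4 and 3.5, the algorithm is well defined. It is online, because a dispatch at time $T$ changes only movements that begin at real times at least $\xi_0/\lambda\ge T$.

We next check the capacities. Since $\lambda\le2$, a half-open unit interval contains the real times of at most two layers of a lane. Together, the lanes send at most $4QG\,u_e$ evacuees into $e$ during such an interval. By Lemma 3.1, the urgent group of time $\theta$ has arrived by time $\theta+Q-1$. Thus at most $Q$ urgent groups move at any integer time, and they add at most $Qu_e$ entries. Urgent evacuees can keep to their slower timetable by waiting at the nodes.

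For the earliest arrival property, fix a time $\theta$. A ticket in batch $(i,T)$ has value greater than $T$. At time $\theta$, therefore, no ticket of value at most $\theta$ belongs to a batch that is still to be dispatched. By (I2), these tickets lie on distinct slots whose real times are below $\theta$. Each such slot is an arrival that has taken place. There is one such ticket for each non-urgent evacuee with $d_j\le\theta$.

In each urgent group, the members with $d_j\le\theta$ can be routed by time $\theta$, again by Lemma 3.1. The earliest plan of the group delivers at least that many evacuees by then. Adding up and using (2) gives $a(\theta)\ge p(\theta)$. In particular, everybody reaches the sink.

For the running time, we skip all times without a release or a dispatch and store only nonempty lanes. All due dates are at most $D:=r_M+M\sum_e\tau_e$. By Lemma 3.5, each evacuee belongs to at most $1+\log_2D$ batches. A batch with $h$ members needs at most $h^2$ trial insertions. The bound now follows from Lemma 2.3. $\square$

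## 4. Lower bounds on the capacity

We first show that capacity cannot replace speed. The network is that of the example in Section 3.1, with different numbers.

**Theorem 4.1.** *For every integer $W\ge1$, there is a network with two nodes and two arcs with the following property. If $0\le\varepsilon<1/W$, then every deterministic online algorithm that produces $(1+\varepsilon,\kappa)$-schedules with the earliest arrival property has $\kappa\ge W$. In particular, $\kappa^*(0)=\infty$.*

*Proof.* Join a source to $t$ by a fast arc with $u=\tau=1$ and a slow arc with $u=W$ and $\tau=W+1$. Input $I_k$ releases $W$ evacuees at each of the times $0,\dots,k-1$. Offline, the last group can take the fast arc and all other groups the slow arc. Everybody then arrives by time $k-1+W$.

Since $(W+1)/(1+\varepsilon)>W$, on input $I_k$ the algorithm must not let anybody enter the slow arc at time $k-1$ or later. For $k'<k$, the inputs $I_{k'}$ and $I_k$ agree before time $k'$. Hence on $I_k$ the slow arc is not entered during $[k'-1,k')$ either. All $kW$ evacuees therefore take the fast arc, and
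$$kW\ \le\ \kappa\,(k-1+W).$$
Letting $k$ tend to infinity proves the claim. $\square$

This already gives $\kappa^*(\varepsilon)=\Omega(1/\varepsilon)$. The logarithm in Theorem 3.2 arises because levels less than $G$ apart never share a lane. The next theorem shows that this loss is unavoidable. Its adversary uses a shrinking set of overloaded resources, as in lower bounds for online load balancing [4]. The additional ingredient is an escape route that expires just before the algorithm learns who should have taken it.

**Theorem 4.2.** *Let $0<\varepsilon\le1/4$, $k:=\lfloor\ln(1/\varepsilon)/(2\varepsilon)\rfloor$, and $\kappa<k/2$. There are a network, a deadline $H$, and a distribution over inputs such that:*

- *on every input, some $(1,1)$-schedule evacuates everybody by time $H$;*
- *every randomized online algorithm that produces $(1+\varepsilon,\kappa)$-schedules evacuates everybody by time $H$ with probability less than $1/2$.*

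*Proof.* Let $\lambda:=1+\varepsilon$ and $W:=\lceil1/\varepsilon\rceil$. Define
$$R_0:=W,\qquad R_i:=\lfloor\lambda R_{i-1}\rfloor+1\quad(1\le i\le k),\qquad H:=R_k,\qquad b:=k^2HW .$$
Since $\varepsilon R_{i-1}\ge1$, we have $\lambda R_{i-1}<R_i\le(1+2\varepsilon)R_{i-1}$. Consequently,
$$R_i/\lambda>R_{i-1}\qquad\text{and}\qquad \varepsilon H\ \le\ \varepsilon\, e^{2\varepsilon k}\,W\ \le\ W. \tag{4}$$

*The network.* There is a set $E_k$ of $b^k$ nodes called exits. For each $i\in\{1,\dots,k\}$ there are a hub $h_i$ and sources $s_{i,x}$, one for each $x\in E_k$. The arcs are as follows.

| arc | capacity | transit time |
|---|---|---|
| $(s_{i,x},\,x)$ | $W$ | $R_i-W$ |
| $(x,\,t)$ | $1$ | $1$ |
| $(s_{i,x},\,h_i)$ | $W$ | $1$ |
| $(h_i,\,t)$ | $Wb^{i-1}$ | $R_i-1$ |

*The input.* For $i=k,\dots,1$, let $E_{i-1}$ be a uniformly random subset of $E_i$ of size $b^{i-1}$. Write $E_0=\{x^*\}$. Phase $i$ takes place at time $H-R_i$ and releases $W$ evacuees at $s_{i,x}$ for every $x\in E_i$. The phases thus occur in the order $k,\dots,1$.

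*The offline schedule.* In phase $i$, the groups with $x\in E_{i-1}$ go through the hub and arrive at time $H$. Every other group goes to its exit $x\in E_i\setminus E_{i-1}$, which it reaches at time $H-W$. No exit receives two groups, so everybody arrives by time $H$.

*The online schedule.* An evacuee of phase $i$ who uses the hub and meets the deadline must leave its source by time $H-R_i/\lambda$. Let $B_i$ be the set of all $x\in E_i$ such that somebody leaves $s_{i,x}$ for the hub by that time. By (4), that time precedes the next phase, if there is one. Hence $B_i$ is determined by $E_k,\dots,E_i$ and the random choices of the algorithm. Conditioned on these, $x^*$ is uniformly distributed in $E_i$. The event
$$\mathcal F_i:\qquad |B_i|\le\kappa HWb^{i-1}\quad\text{and}\quad x^*\in B_i$$
therefore has probability at most $\kappa HW/b<1/(2k)$. It remains to show that some $\mathcal F_i$ occurs whenever everybody meets the deadline.

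Assume that everybody does. All evacuees sent to $h_i$ then enter $(h_i,t)$ during $[0,H)$, so $|B_i|\le\kappa HWb^{i-1}$ for every $i$. Suppose that $x^*$ lies in none of the sets $B_i$. Then all $kW$ evacuees released at the sources $s_{i,x^*}$ pass through $x^*$. By (4), those of phase $i$ get there no earlier than
$$H-R_i+\frac{R_i-W}{\lambda}\ \ge\ H-W-\varepsilon R_i\ \ge\ H-2W .$$
All of them thus enter $(x^*,t)$ during $[H-2W,H)$. But this interval admits at most $2W\kappa<kW$ entries, a contradiction. $\square$

Theorems 3.2 and 4.2 together determine the trade-off.

**Corollary 4.3.** *For $0<\varepsilon\le1/4$, we have $\kappa^*(\varepsilon)=\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$.*

## 5. Replanning and the total evacuation time

The *total evacuation time* of a schedule is the sum over all evacuees of arrival time minus release time. By (2), its minimum over all $(1,1)$-schedules is $\mathrm{OPT}=\sum_j(d_j-r_j)$.

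The *replanning algorithm* keeps a single earliest plan for the capacities $\kappa u_e$ and executes it at the original speed. At each integer time $\xi$, it advances to layer $\xi$ and inserts the evacuees released at that time. This is the reoptimization principle studied in [7], and our analysis is in the spirit of dual fitting [1]. The difference is that the algorithm does not travel faster than the offline schedule. We handle this by shifting a minimum cut in time.

**Theorem 5.1.** *Let $\kappa>1$ be such that all $\kappa u_e$ are integers. Then replanning produces a $(1,\kappa)$-schedule whose total evacuation time is at most $\frac{\kappa}{\kappa-1}\,\mathrm{OPT}$.*

Let $\alpha_j$ be the slot created when replanning inserts $j$. Slots never change, so $a(\theta)=|\{j:\alpha_j\le\theta\}|$. The theorem rests on the following pointwise bound.

**Lemma 5.2.** *For every integer $\theta\ge0$,*
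$$p(\theta)-a(\theta)\ \le\ \frac1\kappa\sum_{j:\ \alpha_j=\theta}(\alpha_j-r_j).$$

*Proof.* In this proof, $\rho$, $u(\cdot)$, and $Z_\theta$ refer to the enlarged capacities. Let $X^\xi$ be the configuration after the insertions at time $\xi$, and let $Z^\xi$ be its set $Z_\theta$. Let $q_\xi$ be the capacity of the arcs that leave $Z^\xi$ and have their tail in layer $\xi$.

We first bound $q_\xi$ for $\xi<\theta$. Consider the shifted set
$$Z':=\{(v,\eta):\ \eta\ge\xi,\ (v,\eta+1)\in Z^\xi\}.$$
It contains no sink copy in a layer at most $\theta-1$, and $u(Z')=u(Z^\xi)-q_\xi$.

If $(v,\eta)\in Z^\xi$, then $(v,\eta+1)\in Z^\xi$. For $v\ne t$ this follows from the holdover arc, and for $v=t$ from Lemma 2.1(a). Evacuees in layers below $\xi$ have already arrived and lie outside $Z^\xi$. Hence every evacuee positioned in $Z^\xi$ is also positioned in $Z'$. By (1) and Lemma 2.1(a),
$$\rho_{\theta-1}(X^\xi)\ \le\ \rho_\theta(X^\xi)-q_\xi .$$
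So $q_\xi$ is at most the number of evacuees $j$ with $r_j\le\xi$ and $\alpha_j=\theta$. Summing over $\xi$ gives
$$\sum_{\xi<\theta}q_\xi\ \le\ \sum_{j:\ \alpha_j=\theta}(\theta-r_j). \tag{5}$$

By Lemma 2.1(b) and submodularity, an insertion removes no node from $Z_\theta$. Together with Lemma 2.2, this yields
$$(v,\eta)\in Z^\xi\ \text{ and }\ \xi\le\eta\quad\Longrightarrow\quad(v,\eta)\in Z^\eta. \tag{6}$$

Now take an offline routing, within the original capacities, that delivers $p(\theta)$ evacuees by time $\theta$. At most $a(\theta)$ of them have $\alpha_j\le\theta$. Consider one with $\alpha_j>\theta$. Its route starts at $(s_j,r_j)\in Z^{r_j}$ and ends at some $(t,\eta)\notin Z^\eta$. Hence the route contains an arc from a node $(v,\xi)\in Z^\xi$ to a node $(v',\xi')\notin Z^{\xi'}$, where $\xi<\xi'\le\theta$. By (6), $(v',\xi')\notin Z^\xi$, so this arc is counted in $q_\xi$.

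The arcs counted in $q_\xi$ carry at most $q_\xi/\kappa$ offline routes. The lemma now follows from (5). $\square$

*Proof of Theorem 5.1.* The total evacuation time of replanning is $\mathrm{ALG}=\sum_j(\alpha_j-r_j)$. Summing Lemma 5.2 over all $\theta$ gives
$$\mathrm{ALG}-\mathrm{OPT}\ =\ \sum_j(\alpha_j-d_j)\ =\ \sum_{\theta\ge0}\big(p(\theta)-a(\theta)\big)\ \le\ \mathrm{ALG}/\kappa .$$
Rearranging proves the theorem. $\square$
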